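# Adversarial Examples Determine the Model: Rigidity of Adversarial Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2021) proposed to predict knowledge transferability from a number $\alpha_1\in[0,1]$ that measures how well the attack on one model works on another. Their theory needs far more than $\alpha_1$: it uses every singular direction of the Jacobian, together with the responses of both models. We prove that, for generic models with high-dimensional inputs, $\alpha_1$ alone suffices.

Let a network with analytic activation have $d\ge2$ outputs, and let its input dimension $n$ and its widths be at least $3d$. For almost all weights and each small attack radius, an analytic victim with $d$ independent outputs has $\alpha_1=1$ exactly when it is the same function up to scaling, an orthogonal map and a shift. Over compact families of such victims, the squared transfer error is $O(1-\alpha_1)$.

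For wider victims we find a sharp threshold. If the linearized attack on a generic model is optimal for a victim with at most $n-2$ independent features, then these features locally determine the model. With $n-1$ features this fails. Below the threshold, and for $n\ge3d$, perfect transfer at arbitrarily small radii makes the relation global and affine.

## 1 Introduction

One model can be useful for another in two ways. A linear head on its outputs may solve the other's task, which is *knowledge transfer*. Perturbations computed against it may also damage the other, which is *adversarial transfer*. The second is often read as evidence of shared features (Ilyas et al., 2019), and it is used to identify copied models (Lukas et al., 2021).

Liang et al. (2021) linked the two through a formula for the distance between Jacobians. That formula involves $n$ generalized attacks per input and the output directions they produce. The actual attack is only the first of these, and the others are not controlled. Their paper also gives a one-dimensional example with perfect transfer and no useful affine head. This leaves the following question.

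> *Suppose we know only that the worst perturbation for one model is also the worst for another. Must the second model contain the first?*

The hypothesis looks weak. It names one direction per input, says nothing about outputs, and leaves most of the victim's Jacobian free at each point. We show that these pointwise freedoms are incompatible across inputs.

**Technical Contributions.**

- For the exact attack at one small radius, we prove that $\alpha_1=1$ forces two models with the same number of outputs to agree up to a similarity. This holds for almost all networks of width $3d$ and any depth. We add a two-sided stability bound and a finite-sample version (Theorem 3.1).
- For the linearized attack, we prove that the features of a smooth victim locally determine a generic attacked model whenever there are at most $n-2$ of them. This number is optimal (Theorem 3.2).
- In the same range, with any number of victim outputs, we prove that perfect transfer at small radii gives an exact affine head (Theorem 3.3).

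**Related Work.** Most theory gives conditions under which attacks do or do not transfer (Tramèr et al., 2017; Fawzi et al., 2018; Charles et al., 2019; Gupta et al., 2025). The closest work on the converse is Liang et al. (2021). Extremal singular directions and Jacobian metrics are used to compare representations (Berardino et al., 2017; Yavari & Zamani Esfahlani, 2026). Identification theorems recover networks of a given type from outputs or gradients (Fefferman, 1994; Milli et al., 2019). We know of no earlier theorem that determines a vector-valued model, among victims of unrestricted architecture, from its optimal perturbations.

Several of our tools have classical sources. The proof of Theorem 3.1(a) follows the spirit of the Lie–Bäcklund reduction of contact transformations to point transformations. Part (c) is the dimension argument of Sontag (2002). Lemma D.3 combines the counting of Taylor coefficients for overdetermined equations (see Gromov, 1986) with the comparison of tangent maps at a generic point, as in Connelly (2005).

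## 2 Attacks, Transferability and Generic Models

**Notation.** We write $Df$ for the Jacobian, $G_f=Df^\top Df$, and $j^kf(x)$ for the Taylor coefficients through order $k$. The rank of a map is the largest rank of its Jacobian. The pseudoinverse of $A$ is $A^+$, and $a\parallel b$ means $a\wedge b=0$. A *similarity* from $\mathbb R^d$ to $\mathbb R^m$ is a map $y\mapsto cQy+b$ with $c>0$ and $Q^\top Q=I$. Analytic means real analytic.

The attacked model is $f:\mathbb R^n\to\mathbb R^d$, always with $d\ge2$. The victim is $g:\mathbb R^n\to\mathbb R^m$. The data distribution $\mathcal D$ has a density bounded below by a positive constant on some open ball $U_0$.

**Adversarial Transferability.** The attack $\delta_{f,\epsilon}(x)$ is a measurably chosen maximizer of $|f(x+\delta)-f(x)|$ over $|\delta|\le\epsilon$. Norms are Euclidean. A positive definite quadratic loss reduces to this case by a linear change of outputs.

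**Definition 1** (Liang et al., 2021). With the convention $0/0=0$,
$$\alpha_1^{f\to g}(\epsilon)=\mathbb E_{x\sim\mathcal D}\,\frac{|g(x+\delta_{f,\epsilon}(x))-g(x)|}{\max_{|\delta|\le\epsilon}|g(x+\delta)-g(x)|}.$$
The linearized version is $\alpha_1^{f\to g}(0)=\mathbb E\,[\,|Dg\,v|/\|Dg\|_{\rm op}]$, where $v(x)$ is a unit top eigenvector of $G_f(x)$.

**Knowledge Transferability.** For $m=d$, let
$$K(g)=\inf_{s\text{ similarity}}\mathbb E\,|f-s\circ g|^2 .$$
This bounds the squared error of the best affine head from above. In the terms of Liang et al., $f$ is the target reference model and $g$ is the source.

**Free and Generic Models.** A point is *regular* if the top eigenvalue $\lambda$ of $G_f$ is simple there. Near such a point $v$ can be chosen smoothly. We write $X=\partial_v$ for differentiation along this field, so that
$$Df^\top Xf=\lambda v,\qquad |Xf|^2=\lambda .$$

**Definition 2.** The model $f$ is *$L$-free* at a regular point if $(f,Xf,\dots,X^Lf)$ has rank $(L+1)d$ there.

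A statement holds for *generic* $f$ if there are $k$ and a nonzero polynomial $P$, depending only on $n$ and $d$, such that it holds whenever $P(j^kf(x))\ne0$ on a dense set. For analytic $f$, one such point is enough.

A *network* alternates affine layers with a coordinatewise analytic, nonpolynomial activation, such as sigmoid, tanh, softplus or GELU. It has at least one hidden layer and ends with an affine layer.

**Proposition 2.1.** *Fix an architecture whose hidden widths are at least $d$.*

*(a) If $n$ and the first hidden width are at least $(L+1)d$, then for almost all weights the network is $L$-free almost everywhere.*

*(b) Let $P$ be a nonzero polynomial in $j^kf$. If the first hidden width is at least $\binom{n+k}{k}$, then for almost all weights $P(j^kf)\neq0$ almost everywhere.*

**Problem of Interest.** Given a free or generic $f$, we want to describe the victims with $\alpha_1$ equal or close to $1$. The victim is never assumed generic, and it may be designed with full knowledge of $f$.

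## 3 Theoretical Analysis

**Overview.** Subsection 3.1 treats one radius and equal output dimensions. Subsection 3.2 treats wide victims under the linearized attack. Subsection 3.3 returns to positive radii for wide victims. Proofs are in the supplementary material.

### 3.1 Transfer at One Radius Indicates Affine Knowledge Transfer

An *analytic family* is a collection $g_\theta:\mathbb R^n\to\mathbb R^d$ that is jointly analytic in $(\theta,x)\in\mathbb R^N\times\mathbb R^n$. Every network architecture gives one.

**Theorem 3.1.** *Let $f$ be analytic and $2$-free at some point of $U_0$. There are $\epsilon_0>0$ and a ball $B\subset U_0$ such that the following hold for each fixed $\epsilon\in(0,\epsilon_0)$.*

*(a) An analytic $g:\mathbb R^n\to\mathbb R^d$ of rank $d$ has $\alpha_1^{f\to g}(\epsilon)=1$ if and only if $g=s\circ f$ on $\mathbb R^n$ for a similarity $s$.*

*(b) Let $\mathcal D$ have compact support. Let $g_\theta$ be an analytic family, and let $\Theta$ be a compact set of parameters for which $g_\theta$ has rank $d$. There are $c,C>0$ such that, for all $\theta\in\Theta$,*
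$$c\,\big(1-\alpha_1^{f\to g_\theta}(\epsilon)\big)^2\le K(g_\theta)\le C\,\big(1-\alpha_1^{f\to g_\theta}(\epsilon)\big).$$

*(c) For an analytic family with $N$ parameters, draw $N+1$ independent uniform inputs from $B$. Almost surely, every $g_\theta$ of rank $d$ for which the attack on $f$ is optimal at these inputs equals $s\circ f$ for a similarity $s$.*

**Interpretation of Theorem 3.1.** By Proposition 2.1, the hypothesis holds for almost all weights once the input dimension and widths reach $3d$. This includes the synthetic architecture of Liang et al., which has $n=50$, $d=10$ and width $100$.

For ground truth $y$, part (b) and the triangle inequality give
$$\inf_{h\text{ affine}}\|y-h\circ g_\theta\|_{L^2(\mathcal D)}\le\|y-f\|_{L^2(\mathcal D)}+\sqrt{C(1-\alpha_1)} .$$
Neither secondary attacks nor output directions appear. The exponent in the upper bound of (b) is optimal (Section A).

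### 3.2 A Victim with at Most $n-2$ Features Determines the Attacked Model

**Definition 3.** A smooth $f$ is *$r$-rigid* if the following holds. Let $g$ be smooth on an open set, with any number of outputs and with constant rank between $1$ and $r$. Suppose $v$ is a top eigenvector of $G_g$ at every regular point of that set. Then near each point $f=h\circ g$, where $h$ is smooth on the local image manifold of $g$ and $Dh\,Dh^\top$ is a scalar matrix for the induced metric.

If $\alpha_1^{f\to g}(0)=1$ and $g$ has rank at most $r$, these hypotheses hold locally on a dense open subset of $U_0$. Any victim with a layer of width $r$ satisfies the rank bound.

**Theorem 3.2.** *Let $2\le d\le n-2$.*

*(a) If $L\ge2$ and $f$ is $L$-free on a dense set, then $f$ is $(L+d-2)$-rigid.*

*(b) A generic $f$ is $(n-2)$-rigid.*

*(c) Let $f$ be analytic, and let $x_0$ be regular with $\operatorname{rank}Df(x_0)\ge2$. Near $x_0$ there is an analytic submersion $g$ into $\mathbb R^{n-1}$ whose only optimal linearized attacks are $\pm v$, and such that $f$ is not a function of $g$ on any neighborhood of $x_0$.*

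**Interpretation of Theorem 3.2.** Parts (b) and (c) locate the threshold exactly. Part (a) applies at ordinary widths. For $n=3072$, $d=10$ and first hidden width $3072$, it covers all victims with at most $314$ features. The proofs of (a) and (b) allow any Riemannian metric on the victim's features, so its loss may have an output-dependent Hessian.

For analytic models with $m=d\ge3$, the head $h$ is conformal. Liouville's theorem says that conformal maps in these dimensions are Möbius maps. Under (a) or (b), therefore, $\alpha_1(0)=1$ holds exactly when $g$ is a Möbius transform of $f$. The linearized attack cannot detect an inversion of the outputs, whereas the attack in Theorem 3.1 can.

### 3.3 Transfer at Small Radii Makes the Head Affine

**Theorem 3.3.** *Let $n\ge3d$, and let $f$ be generic and analytic. Let $g:\mathbb R^n\to\mathbb R^m$ be analytic of rank at most $n-2$, with $m$ arbitrary. Then $\alpha_1^{f\to g}(\epsilon)=1$ along a sequence $\epsilon\downarrow0$ if and only if $g=s\circ f$ on $\mathbb R^n$ for a similarity $s:\mathbb R^d\to\mathbb R^m$.*

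**Interpretation of Theorem 3.3.** If $s(y)=cQy+b$, then $f=c^{-1}Q^\top(g-b)$. Perfect adversarial transfer thus gives an affine head with zero error, even when the two output dimensions differ. For rank $n$ the statement is false (Section A).

## 4 Conclusion

For generic smooth models, the optimal perturbations determine the function being computed. The results have limits. They concern exact Euclidean attacks and do not cover ReLU networks. The constants and $\epsilon_0$ in Theorem 3.1 are not explicit, and stability is proved only for $m=d$. The width that our argument needs for a network to satisfy Theorems 3.2(b) and 3.3 is very large.

# Supplementary Material

**Contents Summary.** Section A gives examples. Section B proves Proposition 2.1. Section C proves the three theorems. Section D contains auxiliary lemmas.

## A Examples Illustrating the Necessity of the Hypotheses

*Nondegeneracy.* The maps $f=(2x_1,x_2)$ and $g=(2x_1,x_3)$ have the same attacks at every radius, but $f$ is not a function of $g$.

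*A rank bound.* For $g(x)=x$, every perturbation of length $\epsilon$ is optimal. So $\alpha_1=1$ whenever the attacks on $f$ use their full budget, although $f$ need not be affine.

*Positive radius.* The map $g=(\cos f^1,\sin f^1,f^2,\dots,f^d)$ has $G_g=G_f$. So the head in Theorem 3.2 need not be affine or globally defined.

*The exponent.* Let $\mathcal D$ be supported in $B$, and let $g=f+tu$ with $u$ analytic and outside the space $\mathcal T$ of Lemma C.3. Since $\mathcal T$ is the tangent space to the similarities of $f$, $K(g)$ has order $t^2$. Since the attack is a unique nondegenerate maximum, $1-\alpha_1=O(t^2)$.

## B Proofs in Section 2

Choose $b$ at which no derivative of the activation $\sigma$ vanishes, including $\sigma$ itself. This is possible because each derivative has a discrete zero set. The functions
$$t\mapsto\frac{\sigma(b+\eta t)-\sigma(b)}{\eta\,\sigma'(b)}$$
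converge to the identity, with all derivatives, locally uniformly as $\eta\to0$. Hence any open condition on $j^kf(0)$ that is met with one hidden layer is also met in the given architecture.

**Proof of Proposition 2.1(b).** The Taylor polynomials of $\sigma(b+a\cdot x)$, $a\in\mathbb R^n$, span all polynomials of degree at most $k$. Indeed, a functional that annihilates them annihilates every $(a\cdot x)^j$ with $j\le k$, by homogeneity in $a$. So one hidden layer realizes every jet. Thus $P(j^kf(x))$ is a nonzero analytic function of the weights and $x$. Its zero set is null, and Fubini's theorem applies. ∎

**Proof of Proposition 2.1(a).** *One example.* Index $y\in\mathbb R^{(L+1)d}$ by $(l,i)\in[L+1]\times[d]$. Put
$$F^i(y)=\sum_l\sigma(b+y_{l,i}),\qquad a_{l,i}=l,\qquad A=aa^\top+\eta I .$$
Let $f(x)=F(Ax')$, where $x'$ consists of the first $(L+1)d$ coordinates of $x$.

In the coordinates $y$, the attack field is $A$ times the top eigenvector of $A\,DF^\top DF\,A$. At $\eta=0$ this matrix is $|DF\,a|^2aa^\top$, and $DF(0)a\ne0$. So the field converges smoothly near $0$ to the constant $|a|a$.

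The Jacobian of $(F,\partial_aF,\dots,\partial_a^LF)$ at $0$ consists of $d$ copies of the matrix $(l^j\sigma^{(j+1)}(b))_{j,l}$. This is invertible by the Vandermonde formula. Hence $f$ is $L$-free at $0$ for small $\eta>0$. Let $f_*$ be such an example in the given architecture.

*A polynomial certificate.* Let $\chi$ be the characteristic polynomial of $G_f$. For any simple eigenvalue $\lambda$ with unit eigenvector $v$,
$$vv^\top=\operatorname{adj}(\lambda-G_f)/\chi'(\lambda),\qquad \partial\lambda=v^\top(\partial G_f)v,\qquad \partial v=\partial(vv^\top)\,v .$$
Form $\Psi=(f,\partial_vf,\dots,\partial_v^Lf)$. The Gram determinant $\det(D\Psi D\Psi^\top)$ is even in $v$. By these formulas it equals $Q(j^{L+1}f,\lambda)$ divided by a power of $\chi'(\lambda)$, for a universal polynomial $Q$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $Df\,Df^\top$. The product
$$P=\prod_{i=1}^d\lambda_i\,\chi'(\lambda_i)\,Q(j^{L+1}f,\lambda_i)$$
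is symmetric in them, so it is a polynomial in $j^{L+1}f$. Where $P\ne0$, the model is $L$-free.

*The certificate is nonzero on the architecture.* Write $R_*f_*=\operatorname{diag}(t_*)f_0$, where $R_*$ is orthogonal and $Df_0Df_0^\top=I$ at $0$. Consider the networks $\operatorname{diag}(t)Rf_0$, with $(t,R)$ in the connected manifold $(0,\infty)^d\times SO(d)$. At $0$ their eigenvalues are $t_i^2$, so each factor of $P$ is analytic in $(t,R)$.

For each $i$, a signed permutation of determinant one moves the largest entry of $t_*$ to position $i$. The resulting member of the family is an orthogonal transform of $f_*$, so its $i$th factor is nonzero. No factor vanishes identically, and hence neither does $P$. Conclude as in (b). ∎

## C Proofs in Section 3

### C.1 Proof of Theorem 3.1

The idea is to attack an adversarial example a second time, and to use the three resulting outputs as coordinates.

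**Lemma C.1.** *Let $f$ be analytic and $2$-free at a point of $U_0$. There are balls $\overline B\subset U\subset U_0$ and $\epsilon_0>0$ with these properties for $0<\epsilon<\epsilon_0$.*

1. *The attack on $U$ is unique and equals $\epsilon\,w(x,\epsilon)$, where $w$ is a unit vector, analytic up to $\epsilon=0$, with $w(x,0)=v(x)$.*
2. *The map $T(x)=x+\epsilon w(x,\epsilon)$ is a local diffeomorphism on $U$, and $T(\overline B)\subset U$.*
3. *The map $(f,f\circ T,f\circ T^2)$ is a submersion on $B$.*

*Proof.* By freeness, $X\lambda=2Xf\cdot X^2f$ does not vanish identically near the given point. Move the point slightly and choose the sign of $v$ so that $X\lambda>0$. The function
$$\epsilon^{-2}|f(x+\epsilon w)-f(x)|^2=w^\top G_fw+\tfrac\epsilon2\,w^\top(\partial_wG_f)w+O(\epsilon^2)\tag{1}$$
is analytic. At $\epsilon=0$ its maximizers on the unit ball are $\pm v$. They are nondegenerate on the sphere and have positive radial derivative.

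By compactness and the implicit function theorem, the maximizers for small $\epsilon$ lie on two analytic branches on the sphere. The values on these branches are $\lambda\pm\frac\epsilon2X\lambda+O(\epsilon^2)$. This gives 1, and 2 follows for small $\epsilon$.

Finally, $(f,\,(f\circ T-f)/\epsilon,\,(f\circ T^2-2f\circ T+f)/\epsilon^2)$ converges in $C^1$ to $(f,Xf,X^2f)$. This gives 3. ∎

Fix $\epsilon$. For $x\in U$, let $\rho_g(x)$ be the component of $Dg(Tx)^\top(g(Tx)-g(x))$ orthogonal to $Tx-x$. By Lagrange multipliers, $\rho_g(x)=0$ whenever $Tx$ is optimal for $g$. In particular $\rho_f=0$.

Write $f_j=f\circ T^j$, use the same notation for other maps, and put $p_j=f_j-f_{j-1}\neq0$. We work in coordinate boxes in $B$ whose first $3d$ coordinates are $(f_0,f_1,f_2)$.

**Lemma C.2.** *Let $g:\mathbb R^n\to\mathbb R^d$ be analytic of rank $d$. If $\rho_g=0$ on $B$ and $g\circ T\not\equiv g$, then $g$ is a similarity of $f$.*

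*Proof.* By analyticity, $\rho_g=0$ on $U$. Comparing with $\rho_f=0$ and pulling back gives identities of one-forms,
$$(g_j-g_{j-1})\cdot dg_j=c_j\,p_j\cdot df_j\qquad(j=1,2),\tag{2}$$
with scalar functions $c_j$. Choose a box on which $g_j$ is a submersion and $g_j\neq g_{j-1}$ for $j=1,2$. Then $c_j\ne0$. Put $q_j=(g_j-g_{j-1})/c_j$, so that $q_j\cdot dg_j=p_j\cdot df_j$.

*Step 1: $g$ is a function of $f$.* Take the exterior derivative of the last identity, and then its $d$th power. The right side becomes a nonzero multiple of the wedge of the $2d$ components of $df_{j-1}$ and $df_j$. Hence the components of $dg_j,dq_j$ span the same space. So $(g_j,q_j)$ is a function of $(f_{j-1},f_j)$, and this function is a local diffeomorphism.

On the space of pairs $(f_1,f_2)$, consider $\omega=p_2\cdot df_2=q_2\cdot dg_2$. As $d\omega$ is nondegenerate, a unique field $Z$ satisfies $d\omega(Z,\cdot)=\omega$. Computing $Z$ in the coordinates $(f_2,p_2)$ and in the coordinates $(g_2,q_2)$ gives
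$$Zf_2=0,\qquad Zf_1=-p_2,\qquad Zg_2=0,\qquad Zq_2=q_2.\tag{3}$$

Differentiate $g_1=g_2-c_2q_2$ with respect to $f_0$. Each column of $\partial g_1/\partial f_0$ is parallel to $q_2(f_1,f_2)$, and depends only on $(f_0,f_1)$.

Suppose some column is nonzero. Then locally the line spanned by $q_2$ depends only on $f_1$. By (3), its derivative vanishes in the direction $f_2-f_1$ for an open set of $f_2$. So the line is constant, which is impossible because $q_2$ has rank $d\ge2$. Therefore $g_1=h(f_1)$ for a local diffeomorphism $h$.

*Step 2: $h$ is projective.* Along the flow of $Z$, the point $f_1$ moves on a line through $f_2$. Meanwhile $h(f_1)$ stays on the fixed line $g_2+\mathbb Rq_2$. So at each point, $D^2h[p,p]\parallel Dh\,p$ for an open set of $p$. Lemma D.1(i), applied to $Dh^{-1}D^2h$, gives a one-form $\beta$ with
$$\partial_i\partial_jh=\beta_i\,\partial_jh+\beta_j\,\partial_ih.\tag{4}$$
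Put $S_{ki}=\partial_k\beta_i-\beta_k\beta_i$. Differentiating (4) shows that $S_{ki}\partial_jh+S_{kj}\partial_ih$ is symmetric in $i,j,k$. By Lemma D.1(ii), $S=0$.

Thus $\beta$ is closed, and we can write $\beta=-d\ell/\ell$ locally. The equation $S=0$ says that $\ell$ is affine, and (4) says that $A=\ell h$ is affine. The identity $\ell(f)\,g=A(f)$ holds on an open set, hence on $\mathbb R^n$.

*Step 3: $h$ is a similarity.* Extend $h$ as $A/\ell$, and shrink the box so that $\ell(f_2)\ne0$. With $a=f_1$ and $b=f_2$, equation (2) becomes
$$Dh(b)^\top(h(b)-h(a))=c_2(b-a).$$
Since $\ell h$ is affine, $h(b)-h(a)=\frac{\ell(b)}{\ell(a)}Dh(b)(b-a)$. So $Dh(b)^\top Dh(b)$ has an open set of eigenvectors and equals $\kappa(b)I$, with $\kappa\ne0$.

Differentiating $\kappa=|\partial_ih|^2$ by means of (4) gives $\partial_k\kappa=2\kappa\beta_k(1+\delta_{ik})$ for every $i$. Comparing $i=k$ with $i\neq k$ yields $\beta=0$. So $h$ is affine and conformal. ∎

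The residual $\rho_g$ is quadratic in $g$. Write $\rho_{f+u}=\rho'(u)+\rho_u$, with $\rho'$ linear.

**Lemma C.3.** *If $u:\mathbb R^n\to\mathbb R^d$ is analytic and $\rho'(u)=0$ on $B$, then $u$ belongs to*
$$\mathcal T=\{(cI+A)f+b:\ c\in\mathbb R,\ A^\top=-A,\ b\in\mathbb R^d\}.$$

*Proof.* As before, for $j=1,2$ there are scalar functions $\gamma_j$ with
$$p_j\cdot du_j+(u_j-u_{j-1})\cdot df_j=\gamma_j\,p_j\cdot df_j.\tag{5}$$
Equivalently,
$$d(p_j\cdot u_j)=(u_{j-1}+\gamma_jp_j)\cdot df_j-u_j\cdot df_{j-1}.$$
So $u_j$ and $u_{j-1}+\gamma_jp_j$ depend only on $(f_{j-1},f_j)$. The columns of $\partial u_1/\partial f_0$ are then independent of $f_2$ and parallel to $f_2-f_1$. They must vanish, so $u_1=h(f_1)$.

By analyticity, $du^i\wedge df^1\wedge\dots\wedge df^d=0$ on $\mathbb R^n$. Hence also $u_2=\tilde h(f_2)$. Now (5) reads
$$D\tilde h(b)^\top(b-a)+\tilde h(b)-h(a)\parallel b-a .\tag{6}$$
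Differentiating twice in $a$ along a line through $b$ gives $D^2h[p,p]\parallel p$. By Lemma D.1(i), $\partial_i\partial_jh=\beta_ie_j+\beta_je_i$. By part (ii), applied to $S_{ki}=\partial_k\beta_i$, the vector $\beta$ is constant.

Thus $h(y)=(\beta\cdot y)y+A_0y+b_0$. Analyticity gives $u=h\circ f$ everywhere, so $\tilde h=h$, and (6) is a polynomial identity. Letting $a\to b$ shows that $Dh(b)+Dh(b)^\top$ is scalar for every $b$. Taking $b=0$ shows that $A_0+A_0^\top$ is scalar. Taking $b=\beta$ then shows that $\beta\beta^\top$ is scalar, so $\beta=0$. ∎

**Proof of Theorem 3.1(a).** Similarities preserve attacks. Conversely, if $\alpha_1=1$, then $Tx$ is optimal for $g$ at almost every $x\in B$, hence at every $x\in B$ by continuity. A nonconstant analytic map has positive optimal deviation, so $g(Tx)\ne g(x)$. Apply Lemma C.2. ∎

**Proof of Theorem 3.1(b).** *Upper bound.* The function $\alpha_1$ is continuous in $\theta$ near $\Theta$, by dominated convergence, and $K\le\mathbb E|f|^2$. By compactness it suffices to work near a parameter $\theta_*$ with $\alpha_1=1$. By (a), $f=s_*\circ g_{\theta_*}$.

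The functions $1,f^1,\dots,f^d$ are linearly independent in $L^2(\mathcal D)$. So the derivative of $s\mapsto s\circ g_{\theta_*}$ at $s_*$ is an isomorphism onto $\mathcal T$. The implicit function theorem gives similarities $s_\theta$, analytic in $\theta$, such that
$$u_\theta=s_\theta\circ g_\theta-f$$
is orthogonal to $\mathcal T$ and $u_{\theta_*}=0$. Define the analytic functions
$$E(\theta)=\mathbb E|u_\theta|^2\ge K(g_\theta),\qquad R(\theta)=\int_B|\rho_{f+u_\theta}|^2dx .$$

For a function on a sphere with bounded second derivatives, the squared gradient at a point is at most a constant times the gap to the maximum. Apply this at $Tx$ to the squared deviation of $s_\theta\circ g_\theta$, and integrate over $B$. Since the density is bounded below on $B$, we get $R\le C(1-\alpha_1)$.

It remains to show $E\le CR$ near $\theta_*$. Otherwise Lemma D.2 gives an analytic arc $\theta(\tau)$ from $\theta_*$ on which $E>0$ for $\tau>0$ and $R/E\to0$. Expanding in $\tau$,
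$$u_{\theta(\tau)}=\tau^a\,(u+O(\tau)),\qquad a\ge1,\tag{7}$$
with all $x$-derivatives on compact sets. Here $u$ is analytic on $\mathbb R^n$, nonzero and orthogonal to $\mathcal T$. Then
$$R/E\longrightarrow\int_B|\rho'(u)|^2dx\Big/\mathbb E|u|^2,$$
which is positive by Lemma C.3. This is a contradiction.

*Lower bound.* Only similarities with $\mathbb E|f-s\circ g_\theta|^2\le\mathbb E|f|^2+1$ matter. They lie in a compact set of affine maps, because $1,g_\theta^1,\dots,g_\theta^d$ are uniformly independent in $L^2(\mathcal D)$ for $\theta\in\Theta$.

Put $u=s\circ g_\theta-f$, and let $\Omega$ be a ball containing the $\epsilon$-neighborhood of the support of $\mathcal D$. Along any analytic arc in $(\theta,s)$ on which $u\not\equiv0$, expansion (7) holds with $a\ge0$. So $\mathbb E|u|^2/\|u\|_{H^n(\Omega)}^2$ has a positive limit. Lemma D.2, compactness and the Sobolev inequality give $\sup_\Omega|u|^2\le C\,\mathbb E|u|^2$.

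The optimal deviation of $f$ is at least some $m_0>0$ on the support. Deviations of $f$ and of $s\circ g_\theta$ differ by at most $2\sup_\Omega|u|$. Hence $1-\alpha_1\le4\sup_\Omega|u|/m_0$. Square this and minimize over $s$. ∎

**Proof of Theorem 3.1(c).** Suppose $\rho_{g_\theta}\not\equiv0$ but $\rho_{g_\theta}(x)=0$. By analyticity, some $x$-derivative of some component vanishes at $x$ and has nonzero $x$-gradient there.

Hence the tuples $(\theta,x_0,\dots,x_N)$ with $\rho_{g_\theta}\not\equiv0$ and all $\rho_{g_\theta}(x_i)=0$ lie in countably many manifolds of codimension $N+1$. Their projection to $B^{N+1}$ is null. Outside this null set, optimality at all the inputs implies the hypotheses of Lemma C.2. ∎

### C.2 Proof of Theorem 3.2

Let $g$ be as in Definition 3, with rank $r$. Locally $g=\iota\circ\phi$, where $\phi$ is a submersion into $\mathbb R^r$ and $\iota$ is an embedding. Thus $G_g=D\phi^\top M(\phi)D\phi$ with $M=D\iota^\top D\iota\succ0$.

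By hypothesis $G_gv=\mu v$ with $\mu>0$. Setting $\kappa=\mu/\lambda$, we have
$$(M\,X\phi)\cdot d\phi=\kappa\,Xf\cdot df,\qquad X\phi^\top M\,X\phi=\kappa|Xf|^2.\tag{8}$$
We must show that $\ker D\phi\subset\ker Df$, so that locally $f=h\circ\phi$, and that $\Gamma=Dh\,M^{-1}Dh^\top$ is scalar. Both conditions are closed. It is therefore enough to prove them on a dense set.

**Proof of (a).** Work where $f$ is $L$-free and $\psi=(f,\phi)$ has constant rank $d+r-t$. The linear relations among the components of $d\psi$ form the conormal space of the image of $\psi$. Both $f$ and $\phi$ are submersions, so these relations have the form
$$a\cdot df=(Sa)\cdot d\phi,\qquad a\in E .$$
Here $E\subset\mathbb R^d$ has dimension $t$, the map $S$ is injective on $E$, and both depend smoothly on $\psi$.

By (8), $Xf\in E$ and $X\phi=\kappa M^{-1}S\,Xf$. The second equation in (8) gives $\kappa=|Xf|^2/|M^{-1/2}S\,Xf|^2$. So $X\psi$ is a smooth function of $(\psi,Xf)$.

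We claim that on no open set does $Xf$ lie in a smooth subbundle $E'(\psi)\subset E$ of dimension $t'<d$. If it did, let $z\in\mathbb R^{t'}$ be its coordinates in a frame. Then $X\psi$ is a function of $(\psi,z)$. By induction, $(f,\dots,X^Lf)$ is a function of $(\psi,z,\dots,X^{L-1}z)$. Freeness gives
$$(L+1)d\le d+r-t+Lt'\le d+r+(L-1)(d-1).$$
This means $r\ge L+d-1$, contrary to assumption.

Taking $E'=E$ in the claim shows that $t=d$. So $f=h\circ\phi$ and $S=Dh^\top$. Then $Xf=Dh\,X\phi=\kappa\Gamma Xf$. If $\Gamma$ were not scalar somewhere, its eigenvalue multiplicities would be constant on a smaller open set. There $Xf$ would lie in a proper eigenbundle, which the claim excludes. ∎

**Proof of (b).** We apply Lemma D.3 to two systems for each $r\le n-2$, and take $P$ to be the product of the resulting polynomials. We include further factors so that $P\ne0$ implies regularity, $\operatorname{rank}Df=d$ and $v_1\ne0$. With the sign fixed by $v_1>0$, the quantities $v$, $\lambda$ and $(\lambda-G_f)^+$ are analytic semialgebraic functions of $Df$. Under the variation $\delta Df=c\xi^\top$,
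$$\delta\lambda=2(\xi\cdot v)(c\cdot Xf),\qquad \delta v=(\lambda-G_f)^+\big[(c\cdot Xf)\xi+(\xi\cdot v)Df^\top c\big].\tag{9}$$
We always take $\xi\cdot v\neq0$. Put $\Pi=I-vv^\top$.

*Step 1: the kernels.* Consider $\Pi\,D\phi^\top M(\phi)D\phi\,v=0$, with $r$ additional unknowns $\phi$ and auxiliary function $M$. At a solution, its symbol is
$$(c,b)\mapsto\Pi\big[(b\cdot MX\phi)\xi+(\xi\cdot v)D\phi^\top Mb\big]+(G_g-\mu)\,\delta v .$$
Let $\mathcal R$ be the row space of $D\phi$, which contains $v$. Let $\pi$ be the orthogonal projection onto $\ker D\phi$. We use three kinds of variation.

1. If $c=0$ and $b\cdot MX\phi=0$, the values fill $\mathcal R\cap v^\perp$, which has dimension $r-1$.
2. If $c=0$ and $b\cdot MX\phi=1$, the value projects under $\pi$ to $\pi\xi$.
3. If $b=0$ and $c\perp Xf$, then $\delta v$ ranges over $\operatorname{row}(Df)\cap v^\perp$, and the value projects to $-\mu\,\pi\delta v$.

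Suppose $\ker D\phi\not\subset\ker Df$. Then some $\pi\delta v$ in 3 is nonzero. Since $\dim\ker D\phi\ge2$, we can choose $\xi$ with $\pi\xi$ independent of it. The symbol then has rank at least $r+1$, and Lemma D.3 forces $P=0$. So the inclusion holds on a dense set.

*Step 2: conformality.* Choose feature coordinates $\phi=(f,\zeta)$, with $\zeta\in\mathbb R^q$ and $q=r-d$. Completing the square in $M$ gives
$$G_g=Df^\top\Gamma^{-1}Df+\nu^\top M_0\,\nu,\qquad \nu=D\zeta-J\,Df,$$
where $\Gamma\succ0$, $M_0\succ0$ and $J$ are functions of $\phi$. The rows of $Df$ and $\nu$ are jointly independent. So $G_gv=\kappa Df^\top Xf$ gives $\nu v=0$ and $\Gamma^{-1}Xf=\kappa Xf$.

Suppose $\Gamma$ is not scalar somewhere. On a smaller open set, a different eigenspace provides a smooth unit vector $a(\phi)$ with
$$\nu v=0,\qquad a(\phi)\cdot Df\,v=0 .$$
This system has $q$ additional unknowns $\zeta$ and auxiliary function $(J,a)$. On $(0,b)$ its symbol is $((\xi\cdot v)b,0)$. On $(a,0)$, by (9), the last component is
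$$(\xi\cdot v)\big(1+a^\top Df(\lambda-G_f)^+Df^\top a\big),$$
which is nonzero because $(\lambda-G_f)^+\succeq0$. The rank is $q+1$. Lemma D.3 forces $P=0$ on an open set, a contradiction. ∎

For later use we record the outcome of Step 2. The ratio $\kappa$ is a function of $\phi$, and
$$G_g=\kappa G_f+\nu^\top M_0\nu,\qquad \nu v=0,\qquad\mu=\kappa\lambda.\tag{10}$$

**Proof of (c).** Choose a unit vector $z\perp v(x_0)$ with $Df(x_0)z\ne0$. Choose an $(n-1)\times n$ matrix $A$ with kernel $\mathbb Rz$ and with $v(x_0)$ as its simple top right singular vector.

In an analytic frame of $v^\perp$, the system $\Pi\,Dg^\top Dg\,v=0$ consists of $n-1$ equations for $n-1$ unknowns. Take $\xi=v(x_0)+z$. By items 1 and 2 above, the symbol at $(x_0,A)$ is invertible. So the system can be solved analytically for $\partial_\xi g$ in terms of $x$ and the derivatives along $\xi^\perp$.

By the Cauchy–Kovalevskaya theorem, a system of this form has a local analytic solution with prescribed analytic data on $x_0+\xi^\perp$. Prescribe $g(x)=Ax$ there. Then $Dg(x_0)=A$, and by continuity $v$ remains the simple top eigenvector of $G_g$ nearby. The fiber of $g$ through $x_0$ is tangent to $z$, so $f$ is not constant on it. ∎

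### C.3 Proof of Theorem 3.3

Similarities preserve attacks, so only one direction needs proof. Let $P$ include the polynomial of Theorem 3.2(b), the certificate of $2$-freeness from Section B, and the polynomials that Lemma D.3 assigns to system (13) below.

By Lemma C.1, the attack $\epsilon w(x,\epsilon)$ is optimal for $g$ on $U$ along a sequence $\epsilon\downarrow0$. In the limit, $v$ is a top eigenvector of $G_g$. Since $g$ is not constant, we may work in a ball inside $B$ where it has constant positive rank, $P\neq0$, and (10) holds.

*Step 1: the first correction to the attack.* Write $w=v+\epsilon w_1+O(\epsilon^2)$. Apply the Lagrange condition to expansion (1) for $g$. The coefficient of $\epsilon$ gives
$$\Pi\big[2(G_g-\mu)w_1+\tfrac12\nabla\mu+(XG_g)v\big]=0 .$$
Differentiating $G_gv=\mu v$ gives $(XG_g)v=(\mu-G_g)Xv+(X\mu)v$. The same computation applies to $f$. So the field $Y=4w_1-2Xv$, which is orthogonal to $v$, satisfies
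$$(\mu-G_g)Y=\Pi\nabla\mu,\qquad(\lambda-G_f)Y=\Pi\nabla\lambda.\tag{11}$$
Subtract $\kappa$ times the second equation from the first. By (10),
$$-\nu^\top M_0\nu Y=\lambda\nabla\kappa-(X\kappa)\,Df^\top Xf .$$
Since $\kappa$ is a function of $\phi$, we can write $\nabla\kappa=Df^\top\kappa_1(\phi)+\nu^\top\kappa_2(\phi)$. Comparing the coefficients of $\nu^\top$ gives
$$\nu Y=\lambda\,C(\phi),\qquad C=-M_0^{-1}\kappa_2.\tag{12}$$

*Step 2: there are no extra features.* Suppose $q\ge1$. Introduce $\Lambda=\lambda$ as a further unknown. By (10)–(12),
$$\Lambda-\lambda=0,\qquad\nu v=0,\qquad\nu(\lambda-G_f)^+\nabla\Lambda-\lambda C(\phi)=0.\tag{13}$$
Here $\lambda$ is regarded as a function of $Df$. This is a first-order system with $q+1$ additional unknowns $(\zeta,\Lambda)$ and auxiliary function $(J,C)$. On variations $(c,b,b')$ of $(f,\zeta,\Lambda)$, its symbol is block triangular, with diagonal blocks
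$$-2(\xi\cdot v)(c\cdot Xf),\qquad(\xi\cdot v)\,b,\qquad b'\,\nu(\lambda-G_f)^+\xi .$$
The last block is nonzero for almost every $\xi$, because $\nu\ne0$, $\nu v=0$, and $(\lambda-G_f)^+$ has range $v^\perp$. So the rank is at least $q+2$, contradicting Lemma D.3.

Hence $q=0$. Locally, $g=\iota\circ f$ with $\iota$ analytic on a ball $O\subset\mathbb R^d$.

*Step 3: $\iota$ is a similarity.* Put $H(a,b)=|\iota(a)-\iota(b)|^2$. Take a small radius from the sequence. At $(a,b)=(f(x),f(Tx))$, the Lagrange conditions for $f$ and $g$ give $\nabla_bH\parallel b-a$. By Lemma C.1 these pairs fill an open set. So the relation holds on $O\times O$.

By symmetry, off the diagonal we have $\nabla_bH=\gamma_1(b-a)$ and $\nabla_aH=\gamma_2(a-b)$. Take the mixed second derivative of $H$ in a unit direction orthogonal to $b-a$. It equals both $-\gamma_1$ and $-\gamma_2$. Therefore $H(a,b)=F(b-a)$, where $F$ is analytic and radial.

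Every $a$-derivative of $H$, as a function of $b$, lies in the span of $1$, $|\iota(b)|^2$ and the components of $\iota(b)$. So the derivatives of $F$ span a finite-dimensional space, which is invariant under rotations. The joint spectrum of $\partial_1,\dots,\partial_d$ on this space is a finite $SO(d)$-invariant subset of $\mathbb C^d$. For $d\ge2$ it must be $\{0\}$. The operators are thus nilpotent, and $F$ is a polynomial.

It follows that $(\iota(a)-\iota(a'))\cdot\iota(b)$ is polynomial in $b$ for all $a,a'$. The component of $\iota$ orthogonal to all such differences is constant, so $\iota$ is polynomial.

Finally, $D\iota^\top D\iota=\frac12D^2F(0)$ is a constant scalar matrix. A polynomial map of constant norm is constant, so $D\iota$ is constant and $\iota$ is a similarity. The identity $g=\iota\circ f$ extends to $\mathbb R^n$ by analyticity. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Let $d\ge2$.*

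*(i) If a homogeneous quadratic map $Q:\mathbb R^d\to\mathbb R^d$ has $Q(p)\parallel p$ on an open set, then $Q(p)=2(\beta\cdot p)p$ for a unique $\beta$.*

*(ii) If $h_1,\dots,h_d$ are independent vectors and $S_{ki}h_j+S_{kj}h_i$ is symmetric in $i,j,k$, then $S=0$.*

*Proof.* (i) The polynomial identities $p_iQ_j=p_jQ_i$ show that $p_i$ divides $Q_i$, with a quotient independent of $i$.

(ii) For $i\ne k$, symmetry gives $2S_{ki}h_i=S_{ii}h_k+S_{ik}h_i$. So $S_{ii}=0$ and $S_{ik}=2S_{ki}=4S_{ik}$. ∎

**Lemma D.2.** *Let $E,R\ge0$ be analytic near $\theta_*$. Either $E\le CR$ near $\theta_*$ for some $C$, or there is an analytic arc $\theta(\tau)$ from $\theta_*$ with $E>0$ for $\tau>0$ and $R/E\to0$ as $\tau\downarrow0$.*

*Proof.* If no $C$ exists, then $(\theta_*,0)$ is in the closure of $\{(\theta,t):t>0,\ R<tE\}$. The curve selection lemma (Łojasiewicz, 1965) says that each point in the closure of a semianalytic set starts an analytic arc lying in the set for small positive times. Apply it to this set. ∎

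For the last lemma, let $\mathcal F(z,Z,a)$ be an analytic semialgebraic vector-valued map on an open semialgebraic subset of $\mathbb R^{d+q}\times\mathbb R^{(d+q)\times n}\times\mathbb R^p$. Consider the system
$$\mathcal F(\psi,D\psi,A\circ\phi)=0,\qquad\psi=(f,\zeta).\tag{14}$$
It has $q$ *additional unknowns* $\zeta$ and an unknown *auxiliary function* $A$. The map $\phi$ is a fixed selection of $r<n$ components of $\psi$. The *symbol* in direction $\xi$ is the linear map $w\mapsto\partial_Z\mathcal F[w\xi^\top]$ on $\mathbb R^{d+q}$.

**Lemma D.3.** *There are $k$ and a nonzero polynomial $P$, depending only on the system, with the following property. If smooth $f,\zeta,A$ solve (14) near $x$, and the symbol at $x$ has rank greater than $q$ for some $\xi$, then $P(j^kf(x))=0$.*

*Proof.* We use three standard facts (van den Dries, 1998).

- Projections of semialgebraic sets are semialgebraic.
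- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- If the projection of a semialgebraic set has interior, then it has a $C^1$ section over some open set.

Take $x=0$. Let $\mathcal P_k$ be the polynomials of degree at most $k$ on $\mathbb R^n$, a space of dimension $n_k=\binom{n+k}{n}$. Consider the pairs $(\psi,A)$ of polynomial maps of degree at most $k$ that solve (14) up to $O(|x|^k)$ and satisfy the rank condition at $0$. They form a semialgebraic set. It contains the Taylor polynomials of every solution in the statement.

It suffices to show that, for large $k$, the projection of this set to $f\in\mathcal P_k^d$ has empty interior. Suppose not, and differentiate the equations along a $C^1$ section. At one point of the section, every $\delta f\in\mathcal P_k^d$ extends to a solution of
$$\mathcal L\,\delta\psi+\mathcal L'\,\delta A=0 .$$
Here $\mathcal L'$ is linear, and $\mathcal L$ is a first-order linear differential operator followed by truncation to degree $k-1$. The principal symbol of $\mathcal L$ at $0$ is the symbol defined above.

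The preimage under $\mathcal L$ of the range of $\mathcal L'$ has dimension at least $d\,n_k$. The domain of $\mathcal L$ has dimension $(d+q)n_k$. Hence
$$\operatorname{rank}\mathcal L\le q\,n_k+p\binom{r+k}{r}.\tag{15}$$

For a lower bound, choose $\xi$ and a subspace $W$ of dimension $q+1$ on which the symbol is injective. Use linear coordinates $(t,x')$ with $t=\xi\cdot x$. We claim that $\mathcal L$ is injective on $t\,\mathcal P_{k-1}\otimes W$.

Take a nonzero element of this space. Let its lowest homogeneous part have degree $j\le k$, and let $t^aw(x')$ be the term of that part with the least power of $t$. Then $a\ge1$. In the part of degree $j-1$ of its image, the coefficient of $t^{a-1}$ is $a$ times the symbol applied to $w(x')$. This is nonzero, which proves the claim.

Thus $\operatorname{rank}\mathcal L\ge(q+1)n_{k-1}$. Since $n_{k-1}\sim n_k\sim k^n/n!$ and $r<n$, this contradicts (15) once $k$ is large in terms of $n,q,p,r$. ∎
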